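\documentclass[fleqn,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{The Memory of Lasso with Down-weighted Observations\\ in High Dimensional Linear Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much of the past Lasso actually uses when it is applied to down-weighted observations. The model has $N$ Gaussian noise variables and a fixed number of signals, whose coefficients and covariances may change in every period. We give a first order description of the Lasso path that is uniform in the penalty. Selecting $p$ noise variables turns exponential weights into logistic ones, and stretches the nominal window, $m_0$, to a length between $\max(m_0,p)$ and $m_0+p$. For a fixed down-weighting coefficient $\lambda$, the penalty $\lambda^{2H}$ acts as a rolling window of $H$ periods. Lasso can therefore be consistent when down-weighted least squares on the true model is not. Under stable parameters the smallest excess mean squared forecast error on the path is asymptotically $\sigma^2\min\{2k_*\ln N/m_0,\,1/\ln N\}$, where $k_*$ is the number of signals adjusted for their correlations. At $m_0=2k_*\ln^2N$ the best fit jumps from a sparse one to one that overrides the weights. After a sufficiently recent break, overriding the weights remains optimal even when $\lambda$ is also tuned.
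\end{abstract}

\section{Introduction}

Down-weighting of old observations is a standard response to parameter instability, and the Lasso of Tibshirani (1996) is a standard response to a large number of covariates. The two are often combined. See, for example, Angelosante et al.\ (2010) and Babadi et al.\ (2010) in signal processing, and Monti et al.\ (2016) for data streams. Chudik, Pesaran and Sharifvaghefi (2023), hereafter CPS, use the combination as a benchmark for One Covariate at a Time Multiple Testing (OCMT). They multiply the observations dated $t$ by $\lambda^{T-t}$, with $\lambda$ between $0.95$ and $1$, and run Lasso on the result. They also call for a theory of penalized regression under instability.

This practice presumes a division of labour, in which the weights decide how far back the estimator looks and the penalty decides which covariates it keeps. The available guarantees have the same form. Kapetanios and Zikes (2018) study a kernel weighted Lasso with a growing bandwidth. Brock and Nagler (2026) bound the error of weighted risk minimization in terms of the sample size implied by the weights. We call that quantity the nominal window and denote it by $m_0$. For $\lambda=0.95$ it is below $20$, however many observations there are. Bounds of order $\ln N/m_0$ then give no information as the number of covariates, $N$, grows.

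This paper asks what the memory of the down-weighted Lasso really is, and finds that the division of labour fails. The noise variables that Lasso selects are spent on fitting the most heavily weighted observations. They shrink the residuals of those observations, and so reduce their influence on the coefficients of the signals. Older observations take up the slack. Lowering the penalty thus lengthens the memory.

We prove three theorems. The first shows that, along the whole path, Lasso behaves like a low dimensional problem with explicit effective weights. It also determines how many noise variables are selected and how much they add to the forecast error. It needs no smoothness of the coefficients and no growth of $m_0$. The second theorem finds the best penalty under stable parameters, and shows that it jumps when $m_0$ crosses $2k_*\ln^2N$. The third optimizes over both $\lambda$ and the penalty when a break occurred $D$ periods ago. If $\ln N\ll D\ll\ln^2N\,\ln\ln N$, every tuning that leaves the exponential weights in force is worse than the optimum by an unbounded factor.

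The closest earlier results concern unweighted data. Bayati and Montanari (2012) and Miolane and Montanari (2021) characterize Lasso when $N$ is proportional to the sample size, the latter uniformly over a compact range of penalties. Li and Wei (2021) treat the limit of a vanishing penalty in that regime. Following Koehler et al.\ (2021), Wang et al.\ (2022) show that the minimum $\ell_1$ norm interpolator of $T$ observations has excess risk close to $\sigma^2/\ln(N/T)$. That is the source of the term $1/\ln N$ below. To our knowledge, neither the dependence of the memory on the penalty nor the two transitions have been obtained before.

The proofs use the Gaussian comparison inequality of Gordon (1985), in the manner of Stojnic (2013) and Thrampoulidis et al.\ (2015). The idea of bounding the number of selected variables through the dual problem comes from Miolane and Montanari (2021). The map $w\mapsto w/(1+\mu w)$ behind our effective weights is known from the theory of random projections; see Derezi\'nski et al.\ (2020) and LeJeune et al.\ (2022).

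Section \ref{model} describes the model and the estimator, and Section \ref{weights} defines the effective weights. Section \ref{asym} contains the assumptions and the theorems. Section \ref{conc} discusses their limits. All proofs are in the theory supplement that follows the references.

\textbf{Notations:} $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the usual vector norms, and $\Phi$ is the standard normal distribution function. $C$ and $C_0$ are positive constants that do not depend on $N$, $T$ or the penalty; $C$ may change from line to line. We write $a\sim b$ if $a/b\to1$, and $a=\ominus(b)$ if $a/b$ is bounded above and away from zero. Throughout, $L=\ln N$. Limits are taken as $N\to\infty$, and $T$ and the weights may depend on $N$.

\section{Model specification and the down-weighted Lasso}\label{model}

As in CPS, the target variable is generated by
\begin{equation}
y_t=x_t'\beta_t+u_t,\qquad t=1,2,\dots,T+1,
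\end{equation}
where $x_t$ is a $k\times1$ vector of signals. A fixed number of pseudo-signals can be included in $x_t$ with zero coefficients. The active set also contains an $N\times1$ vector of noise variables, $z_t$, and the investigator does not know which covariates are which. Given weights $w_t$ and a penalty $\varphi>0$, let $(\hat b,\hat\gamma)$ be any minimizer of
\begin{equation}\label{lasso}
\frac12\sum_{t=1}^Tw_t\,(y_t-x_t'b-z_t'\gamma)^2+\varphi\left(\|b\|_1+\|\gamma\|_1\right).
\end{equation}
The scheme of CPS corresponds to $w_t=\lambda^{2(T-t)}$. The nominal window is
\[
m_0=\Big(\sum_tw_t\Big)^2\Big/\sum_tw_t^2,
\]
which for exponential weights equals $\frac{1+\lambda^2}{1-\lambda^2}\cdot\frac{1-\lambda^{2T}}{1+\lambda^{2T}}$.

Let $\hat p$ be the number of non-zero elements of $\hat\gamma$. With $\Sigma_t=\E(x_tx_t')$ and $\sigma_t^2=\E(u_t^2)$, put
\[
\ell_t(b)=\sigma_t^2+(b-\beta_t)'\Sigma_t(b-\beta_t).
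\]
Under the assumptions below, the mean squared forecast error (MSFE) of $x_{T+1}'\hat b+z_{T+1}'\hat\gamma$, conditional on the sample, is $\sigma_{T+1}^2+R(\varphi)$. The excess MSFE is
\begin{equation}
R(\varphi)=(\hat b-\beta_{T+1})'\Sigma_{T+1}(\hat b-\beta_{T+1})+\|\hat\gamma\|^2 .
\end{equation}

\section{Noise variables and effective weights}\label{weights}

For $\mu>0$ define
\begin{equation}\label{eff}
\tilde w_t=\frac{w_t}{1+\mu w_t},\qquad p=\mu\sum_{t=1}^T\tilde w_t,\qquad
\pi_t=\frac{\mu\tilde w_t}{p},\qquad m=\Big(\sum_{t=1}^T\pi_t^2\Big)^{-1}.
\end{equation}
We call the $\pi_t$, which sum to one, the effective weights, and $m$ the effective window. As $\mu$ rises, $p$ rises from $0$ to $T$. If $w_t$ is exponential in $t$, then $\pi_t$ is logistic in $t$. For $p<N$ let
\begin{equation}\label{bstar}
c=\Phi^{-1}\Big(1-\frac{p}{2N}\Big),\qquad
b^*=\arg\min_b\Big\{\frac12\sum_{t=1}^T\tilde w_t\ell_t(b)+\varphi\|b\|_1\Big\}.
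\end{equation}
Thus $c$ is the OCMT critical value, with an expected number $p$ of false selections in place of the nominal size. The vector $b^*$ solves a population Lasso problem that involves the signals only. The penalty determines $\mu$ through
\begin{equation}\label{fix}
\varphi=c\,\Big(\sum_{t=1}^T\tilde w_t^{\,2}\,\ell_t(b^*)\Big)^{1/2}.
\end{equation}
The right side is $c$ times the standard deviation of a noise variable's score under the weights $\tilde w_t$. From now on $\mu$, $p$, $\pi_t$, $m$, $c$ and $b^*$ are evaluated at the solution of (\ref{fix}), and are non-random functions of $\varphi$. We also set
\begin{equation}\label{scales}
\tau^2=\sum_{t=1}^T\pi_t^2\ell_t(b^*),\qquad \psi=\frac{\mu\varphi}{p}=c\tau,\qquad
s^*=\frac{\tau\sqrt{2p}}{c},\qquad \varrho=\min(1,\psi)+s^*.
\end{equation}
Here $\psi$ measures the shrinkage applied to the signals, and $s^*$ will turn out to be the norm of $\hat\gamma$. We consider the penalties in
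\[
\Lambda=\{\varphi>0:\ p\le N/\ln N\}.
\]
If $T\le N/\ln N$, this is every positive penalty.

\section{Asymptotic properties of the down-weighted Lasso}\label{asym}

\subsection{Assumptions}

\begin{assumption}[\textbf{Signals and errors}]\label{A1}
The integer $k$ is fixed, and for a constant $B$: (a) the $\beta_t$ are non-random, $\|\beta_t\|\le B$, and $\sigma_t^2$ and the eigenvalues of $\Sigma_t$ lie in $[1/B,B]$; (b) $x_tx_t'-\Sigma_t$, $x_tu_t$ and $u_t^2-\sigma_t^2$ are martingale differences with respect to the history of $(x_t,u_t)$; (c) $\E\|x_t\|^8+\E u_t^8\le B$; (d) $T\le N^B$.
\end{assumption}

\begin{assumption}[\textbf{Noise variables}]\label{A2}
The $z_t$ are independent $\mathcal N(0,I_N)$ vectors, independent of the signals and the errors.
\end{assumption}

\begin{assumption}[\textbf{Weights}]\label{A3}
The weights are non-random, $0<w_1\le\dots\le w_T$, and $w_t^2\ge w_{t-1}w_{t+1}$.
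\end{assumption}

Assumption \ref{A1} is modelled on the conditions of CPS. It does not restrict how the parameters move within their bounds. Bounded random coefficients that are independent of everything else are covered by conditioning. Assumption \ref{A2} is much stronger than what CPS require, and is what allows sharp constants. Assumption \ref{A3} covers exponential weights for every $\lambda\in(0,1]$, and one-sided Gaussian, triangular and Epanechnikov kernels. Observations with zero weight are dropped, so a rolling window is the case of equal weights with $T$ equal to its length.

\subsection{The Lasso path under parameter instability}

\begin{proposition}\label{prop}
Suppose Assumptions \ref{A1} and \ref{A3} hold.
\begin{enumerate}
\item[(i)] For each $\varphi>0$, equation (\ref{fix}) has exactly one solution $\mu$, which is continuous in $\varphi$. Every $p\in(0,\min(T,N))$ arises from some $\varphi$.
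\item[(ii)] We have $\pi_t\le\min(1/p,\,2/m)$ and
\begin{equation}\label{window}
\max(m_0,p)\le m\le m_0+p .
\end{equation}
Also $\sum_{t\le t_0}\pi_t\ge\sum_{t\le t_0}w_t/\sum_tw_t$ for every $t_0$.
\end{enumerate}
\end{proposition}

The first theorem shows that these deterministic quantities describe the estimator.

\begin{theorem}\label{T1}
Suppose Assumptions \ref{A1}--\ref{A3} hold. Then
\begin{align}
&\sup_{\varphi\in\Lambda}\ \frac{\|\hat b-b^*\|+\big|\,\|\hat\gamma\|-s^*\big|}{\varrho}\to_p0,\label{T1a}\\
&\sup_{\varphi\in\Lambda:\ m\ge\ln N}\ \frac{|\hat p-p|}{p+\ln^2N}\to_p0.\label{T1b}
\end{align}
\end{theorem}

\begin{remark}
By uniformity, the theorem applies to any data dependent choice of $\varphi$ in $\Lambda$. By (\ref{window}) and (\ref{T1b}), once Lasso selects many more than $m_0+\ln^2N$ variables, its memory equals the number of variables selected, to first order and whatever the weights. With equal weights, stable parameters, $\ln N\ll T\le N/\ln N$ and $\varphi\downarrow0$, we get $p\to T$ and $s^{*2}\sim\sigma^2/\ln(N/T)$. This agrees with Wang et al.\ (2022).
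\end{remark}

For a fixed $\lambda$, the case used in CPS, the link between penalty and memory is explicit.

\begin{corollary}\label{cor}
Suppose Assumptions \ref{A1} and \ref{A2} hold, and $w_t=\lambda^{2(T-t)}$ with $\lambda\in(0,1)$ fixed. Let $\varphi=\lambda^{2H}$, where $H/\ln N\to\infty$ and $2H\le\min(T,N/\ln N)$. Then $\|\hat\gamma\|\to_p0$, $\hat p=H+o_p(H+\ln^2N)$, and
\[
\hat b-\Big(\sum_{t=T-H+1}^T\Sigma_t\Big)^{-1}\sum_{t=T-H+1}^T\Sigma_t\beta_t\to_p0 .
\]
\end{corollary}

\begin{remark}
Take independent Gaussian data with stable parameters. Down-weighted least squares on the true signals is inconsistent for fixed $\lambda$, since its error has a non-degenerate limit distribution. Corollary \ref{cor} shows that adding noise variables and a very small penalty gives a consistent estimator. There is also a cost. Suppose a single break occurred $D$ periods ago, with $D\to\infty$ and $D=o(H)$. The nominal weight of the pre-break data tends to zero, yet $\hat b$ converges to the pre-break coefficients.
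\end{remark}

\subsection{The best penalty and the best down-weighting coefficient}

To compare forecasts along the path we specialize the parameters.

\begin{assumption}[\textbf{At most one break}]\label{A4}
$\Sigma_t=\Sigma$ and $\sigma_t^2=\sigma^2$ for all $t$. Also $\beta_t=\beta$ for $t>T-D$, and $\beta_t=\beta-\delta$ for $t\le T-D$. The quantities $\Sigma,\sigma^2,\beta,\delta$ are fixed, no element of $\beta$ is zero, and $\delta'\sgn(\beta)\ge0$.
\end{assumption}

Stability is the case $\delta=0$. The sign condition prevents the pre-break data from cancelling the shrinkage bias by accident. It holds, for instance, when the signals switch on at the break. Let
\[
k_*=\sgn(\beta)'\Sigma^{-1}\sgn(\beta),
\]
which equals $k$ if $\Sigma=I_k$.

\begin{theorem}\label{T2}
Suppose Assumptions \ref{A1}--\ref{A4} hold with $\delta=0$, and $T/\ln^2N\to\infty$. Then
\begin{equation}\label{best}
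\inf_{\varphi\in\Lambda}R(\varphi)=\big(1+o_p(1)\big)\,\sigma^2\min\Big\{\frac{2k_*\ln N}{m_0},\ \frac1{\ln N}\Big\}.
\end{equation}
Let $\hat\varphi\in\Lambda$ satisfy $R(\hat\varphi)/\inf_\Lambda R\to_p1$, and put $\chi=m_0/(2k_*\ln^2N)$. At $\hat\varphi$:
\begin{enumerate}
\item[(i)] if $\liminf\chi>1$, then $\hat p/\ln^2N\to_p0$ and $m/m_0\to_p1$;
\item[(ii)] if $\limsup\chi<1$, then $\hat p/\ln^2N\to_p\infty$ and $m/\hat p\to_p1$.
\end{enumerate}
\end{theorem}

\begin{remark}
The first term in (\ref{best}) is the familiar Lasso rate for $m_0$ observations. The theorem shows that it is correct only above the threshold. Below it, further down-weighting costs nothing to first order, since a smaller penalty undoes it. A rolling window has no such protection. There $m=m_0$ for every penalty, and by (\ref{lowR}) in the supplement the excess MSFE cannot be of smaller order than $\min(1,\ln N/m_0)$.
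\end{remark}

\begin{example}
Take exponential weights and a fixed $\chi$, and index the path by $x=2p/m_0$. Riemann sums give $m/m_0\to x^2/\{2(x-1+e^{-x})\}$. By (\ref{ratio}) and (\ref{eqR}) in the supplement,
\[
\frac{R\ln N}{\sigma^2}\to_p\Big(x+\frac2\chi\Big)\frac{x-1+e^{-x}}{x^2}.
\]
This function tends to $1/\chi$ as $x\to0$ and to $1$ as $x\to\infty$. For $2/3<\chi<2$ it rises near zero and falls for large $x$. The path then has two separate regions of good forecasts, which change ranks at $\chi=1$.
\end{example}

Under stability, a small $m_0$ is simply a poor choice of weights. The last theorem shows that after a break the same transition occurs with the best exponential weights.

\begin{theorem}\label{T3}
Suppose Assumptions \ref{A1}, \ref{A2} and \ref{A4} hold with $\delta\ne0$, $D/\ln N\to\infty$ and $T\ge2D$. Let $w_t=\lambda^{2(T-t)}$, and put
\[
R_1=\sigma^2\,\frac{k_*\ln N}{2D}\,\ln\Big(\frac{D}{\ln N}\Big),\qquad
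R_2=\sigma^2\Big(\frac{2k_*\ln N}{D}+\frac1{\ln N}\Big).
\]
For every non-random sequence of coefficients $\lambda\in(0,1]$,
\[
\inf_{\varphi\in\Lambda}R(\varphi)\ge\big(1-o_p(1)\big)\min(R_1,R_2).
\]
There are non-random sequences $(\lambda,\varphi)$ for which $R(\varphi)/\min(R_1,R_2)\to_p1$.
\end{theorem}

\begin{remark}
The value $R_1$ is attained with $\lambda$ close to one and $p=1$. Its extra logarithm is the price of making the exponential tail negligible at the break date. When $R_2$ is the smaller value, it is attained with any fixed $\lambda<1$ and $p\sim D$. The noise variables then cut the weights off sharply at the break. The two values cross at
\[
D\sim\tfrac12k_*\ln^2N\,\ln\ln N .
\]
If $D$ is of smaller order, then $R_2=o(R_1)$, while the proof shows that any tuning with $p=O(m_0)$ has excess MSFE of order at least $R_1$. In this range false selections are needed for a good forecast.
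\end{remark}

\section{Concluding remarks}\label{conc}

When Lasso is applied to down-weighted observations, the weights give only a lower bound on its memory. The rest is set by the penalty, through the number of noise variables selected. This supports the separation of selection from down-weighting that CPS advocate, if the aim is to control what the estimator remembers. It also shows that a fixed $\lambda$ does not prevent Lasso from forecasting consistently.

The results have limits. The noise variables are independent and Gaussian, and $k$ is fixed. The covariates enter (\ref{lasso}) on their population scale, whereas CPS rescale them by their down-weighted sample norms; that version is not covered. Theorems \ref{T2} and \ref{T3} concern the best tuning, and we do not show that cross-validation finds it. Indeed, the penalties in Corollary \ref{cor} lie far below conventional search grids. Finally, the approximations improve only with $\ln N$, so the constants should not be expected to be accurate for small active sets.

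\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Angelosante, D., J. A. Bazerque, and G. B. Giannakis (2010). Online adaptive estimation of sparse signals: where RLS meets the $\ell_1$-norm. \emph{IEEE Transactions on Signal Processing} 58.

Babadi, B., N. Kalouptsidis, and V. Tarokh (2010). SPARLS: the sparse RLS algorithm. \emph{IEEE Transactions on Signal Processing} 58.

Bayati, M. and A. Montanari (2012). The LASSO risk for Gaussian matrices. \emph{IEEE Transactions on Information Theory} 58.

Brock, T. and T. Nagler (2026). Fast rates for nonstationary weighted risk minimization. arXiv:2602.05742.

Chudik, A., M. H. Pesaran, and M. Sharifvaghefi (2023). Variable selection in high dimensional linear regressions with parameter instability. arXiv preprint, December 2023.

Derezi\'nski, M., F. Liang, Z. Liao, and M. W. Mahoney (2020). Precise expressions for random projections: low-rank approximation and randomized Newton. arXiv:2006.10653.

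Gluskin, E. D. (1989). Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. \emph{Mathematics of the USSR-Sbornik} 64.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. \emph{Israel Journal of Mathematics} 50.

Kapetanios, G. and F. Zikes (2018). Time-varying Lasso. \emph{Economics Letters} 169.

Koehler, F., L. Zhou, D. J. Sutherland, and N. Srebro (2021). Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting. \emph{Advances in Neural Information Processing Systems} 34.

LeJeune, D., P. Patil, H. Javadi, R. G. Baraniuk, and R. J. Tibshirani (2022). Asymptotics of the sketched pseudoinverse. arXiv:2211.03751.

Li, Y. and Y. Wei (2021). Minimum $\ell_1$-norm interpolators: precise asymptotics and multiple descent. arXiv:2110.09502.

Miolane, L. and A. Montanari (2021). The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. \emph{Annals of Statistics} 49.

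Monti, R. P., C. Anagnostopoulos, and G. Montana (2016). Adaptive regularization for Lasso models in the context of non-stationary data streams. arXiv:1610.09127.

Stojnic, M. (2013). A framework to characterize performance of LASSO algorithms. arXiv:1303.7291.

Thrampoulidis, C., S. Oymak, and B. Hassibi (2015). Regularized linear regression: a precise analysis of the estimation error. \emph{Conference on Learning Theory}.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. \emph{Journal of the Royal Statistical Society B} 58.

Wang, G., K. Donhauser, and F. Yang (2022). Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. \emph{International Conference on Artificial Intelligence and Statistics}.
\par}

\newpage
\setcounter{section}{0}\renewcommand{\thesection}{S-\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S.\arabic{equation}}

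\begin{center}{\large\textbf{Theory Supplement}}\end{center}

\noindent Section \ref{S1} proves the theorems, then Proposition \ref{prop} and Corollary \ref{cor}. The proof of Proposition \ref{prop} uses no other result. Section \ref{S2} contains the lemmas on the Lasso objective, and Section \ref{S3} the probabilistic tools.

\section{Proof of the theorems}\label{S1}

\textbf{Additional notations and definitions.} Stack the first $T$ observations as $y$, $u$, $X$ and $Z$. Let $\Pi=\operatorname{diag}(\pi_t)$, $\|e\|_\pi^2=\sum_t\pi_te_t^2$ and $a_t=\mu w_t/p$, so that $1/a_t=1/\pi_t-p$. Define
\begin{equation}\label{Q}
Q(\theta,e)=\theta'e-\frac12\sum_t\frac{\theta_t^2}{a_t}
=\frac12\|e\|_\pi^2-\frac12\sum_t\frac{(\theta_t-\pi_te_t)^2}{\pi_t}+\frac p2\|\theta\|^2 .
\end{equation}
Then $\max_\theta Q(\theta,e)=\frac12\sum_ta_te_t^2$, and $\mu/p$ times the objective (\ref{lasso}) is
\[
\cC(b,\gamma)=\max_\theta Q(\theta,y-Xb-Z\gamma)+\psi\big(\|b\|_1+\|\gamma\|_1\big).
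\]
Denote its minimum by $\hat{\cC}$. With $r=y-Xb^*$, we compare $\hat{\cC}$ with
\[
\cV=\tfrac12\|r\|_\pi^2+\psi\|b^*\|_1+\tfrac12p\tau^2-\tfrac12s^{*2}.
\]
Let $g\sim\mathcal N(0,I_T)$ and $\xi\sim\mathcal N(0,I_N)$ be independent of each other and of the data. Put $\zeta_i=\sgn(\xi_i)(|\xi_i|-c)_+$. The two auxiliary objectives are
\begin{align*}
\cA(b,\gamma)&=\sup_\theta\big\{Q(\theta,y-Xb+\|\gamma\|g)-\|\theta\|\,\xi'\gamma\big\}+\psi\big(\|b\|_1+\|\gamma\|_1\big),\\
\cB(v)&=\inf_{\|\gamma\|\le1}\sup_\theta\big\{Q(\theta,r+\|\gamma\|g)-\|\theta\|\,\xi'\gamma+\psi v'\gamma\big\}+\psi\|b^*\|_1,\qquad v\in[-1,1]^N.
\end{align*}
Write $\dist(b,s)^2=\|b-b^*\|^2+(s-s^*)^2$, $q=p+L^2$ and $f=L^{1/3}/\sqrt m$. Split $\Lambda$ into $\Lambda_1=\{m\ge L^{3/4}\}$ and $\Lambda_2=\{m<L^{3/4}\}$. All order symbols are uniform in $\varphi$ and in the other arguments.

We record some elementary facts. The vector $b^*$ minimizes $\frac12\sum_t\pi_t\ell_t(b)+\psi\|b\|_1$. Comparison with $b=0$ gives $\|b^*\|\le C$, and so $\tau^2=\ominus(1/m)$. On $\Lambda$ we have $c^2\sim2\ln(N/p)\to\infty$, and $c^2\le2L$ if $p\ge1$. Since $p\le m$, it follows that $s^*\to0$. For any fixed $K>0$,
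\begin{equation}\label{cL}
Kc^2+2p/c^2\ge(1-o(1))\,(2KL+p/L).
\end{equation}
Indeed, $c^2\ge(2-o(1))L$ unless $p>L^3$, in which case $2KL$ is negligible. Similarly $2p/c^2\ge p/L$ unless $p<1$, in which case $p/L$ is negligible. Taking $K=1$ gives $\psi^2+s^{*2}\ge L/(Cm)$. On $\Lambda_1$ we also have $f\le L^{-1/24}$. Treating $\psi<1$ and $\psi\ge1$ separately, we obtain
\begin{equation}\label{fsmall}
f=o(\varrho)\quad\text{on }\Lambda_1 .
\end{equation}

\subsection{Proof of Theorem \ref{T1}}

On $\Lambda_2$ we have $p<L^{3/4}$, so $\psi\ge\sqrt{L/m}/C\to\infty$. Hence eventually $b^*=0$ and $\varrho\ge1$. Since $s^*\to0$, (\ref{T1a}) on $\Lambda_2$ follows from Lemma \ref{short}. The rest of the proof concerns $\Lambda_1$, and each statement holds for all $\varphi\in\Lambda_1$ simultaneously with probability tending to one.

Fix $\eta>0$. Lemmas \ref{compare}(i) and \ref{lower}(i) give
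\begin{equation}\label{lo}
\cC(b,\gamma)\ge\cV+C_0^{-1}\min\{\dist(b,\|\gamma\|),\varrho\}^2-\eta\varrho^2\quad\text{for all }(b,\gamma).
\end{equation}
Lemmas \ref{compare}(ii) and \ref{upper}(i) give
\begin{equation}\label{up}
\hat{\cC}\le\cV+\eta\varrho^2 .
\end{equation}
Hence $\min\{\dist(\hat b,\|\hat\gamma\|),\varrho\}^2\le2C_0\eta\varrho^2$. As $\eta$ is arbitrary, (\ref{T1a}) follows.

To prove (\ref{T1b}), fix $\varepsilon\in(0,1/2)$. The subgradient $\hat v$ of Lemma \ref{compare} has at least $\hat p$ elements of modulus one. By Lemmas \ref{compare}(ii) and \ref{upper}(ii), $\hat p\ge p+3\varepsilon q$ would imply $\hat{\cC}\le\cV-\varepsilon^3\varrho^2/4000$. This contradicts (\ref{lo}) for small $\eta$, so $\hat p<p+3\varepsilon q$.

If $p<\varepsilon L^2$, then trivially $\hat p\ge p-\varepsilon q$. If $p\ge\varepsilon L^2$, then $\psi=s^*c^2/\sqrt{2p}\le s^*\sqrt{2/\varepsilon}$. So $\varrho=O(s^*)$, and (\ref{T1a}) gives $\|\hat\gamma\|\ge s^*/2$. By Lemmas \ref{compare}(i) and \ref{lower}(ii), $\hat p\le(1-2\varepsilon)p$ would imply $\hat{\cC}\ge\cV+\varepsilon^3s^{*2}/10$. This contradicts (\ref{up}) for small $\eta$. Therefore $|\hat p-p|\le3\varepsilon q$, which proves (\ref{T1b}). \qed

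\subsection{Proof of Theorem \ref{T2}}

We first derive three facts under Assumption \ref{A4} with general $\delta$. Let $\omega=\sum_{t\le T-D}\pi_t$ and
\[
R^*=(b^*-\beta)'\Sigma(b^*-\beta)+s^{*2}.
\]
The vector $b^*$ minimizes $\frac12(b-\beta+\omega\delta)'\Sigma(b-\beta+\omega\delta)+\psi\|b\|_1$. If $\sgn(b^*)\ne\sgn(\beta)$, then $R^*\ge1/C$. Otherwise the first order condition gives $\beta-b^*=\omega\delta+\psi\Sigma^{-1}\sgn(\beta)$, and
\[
R^*=\omega^2\delta'\Sigma\delta+2\omega\psi\,\delta'\sgn(\beta)+k_*\psi^2+s^{*2}.
\]
In both cases $R^*\ge\varrho^2/C$. Since (\ref{T1a}) gives $\sqrt R-\sqrt{R^*}=o_p(\varrho)$,
\begin{equation}\label{ratio}
\sup_{\varphi\in\Lambda}|R/R^*-1|\to_p0 .
\end{equation}
Next, $k_*\psi^2+s^{*2}=\tau^2(k_*c^2+2p/c^2)$ and $\tau^2\ge\sigma^2/m$. By (\ref{cL}), whenever $R^*$ is below a small constant,
\begin{equation}\label{lowR}
R^*\ge\omega^2\delta'\Sigma\delta+(1-o(1))\,\sigma^2\,\frac{2k_*L+p/L}{m}.
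\end{equation}
Finally, suppose that $c^2/m\to0$ and $\omega\|\delta\|=o(\psi)$. Then $\psi\to0$, the signs agree, and $\tau^2\sim\sigma^2/m$ because $\sum_{t\le T-D}\pi_t^2\le2\omega/m$. Hence
\begin{equation}\label{eqR}
R^*\sim\frac{\sigma^2}{m}\Big(k_*c^2+\frac{2p}{c^2}\Big).
\end{equation}

Now let $\delta=0$ and $x=p/(2k_*L^2)$. By (\ref{lowR}) and (\ref{window}), for every $\varphi$ at which $R^*$ is small,
\begin{equation}\label{mob}
R^*\ge(1-o(1))\,\frac{\sigma^2}{L}\cdot\frac{1+x}{\chi+x}\ge(1-o(1))\,\frac{\sigma^2}{L}\min\Big(\frac1\chi,1\Big).
\end{equation}
This is the lower bound in (\ref{best}). For the upper bound, Proposition \ref{prop}(i) lets us choose $p$. If $\chi\ge1$, take $p=1$. Then (\ref{eqR}) and $m\ge m_0$ give $R^*\le(1+o(1))2k_*\sigma^2L/m_0$. If $\chi<1$, take $p=\min(L^3,L\sqrt T)$. Then $p<T$, $p/L^2\to\infty$ and $c^2\sim2L$, so (\ref{eqR}) and $m\ge p$ give $R^*\le(1+o(1))\sigma^2/L$. With (\ref{ratio}), this proves (\ref{best}).

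If $\chi\ge1+\varepsilon$, the middle term of (\ref{mob}) exceeds the last by a factor of at least $(1+x)/\{1+x/(1+\varepsilon)\}$. So $x\to_p0$ at $\hat\varphi$. If $\chi\le1-\varepsilon$, the factor is at least $1+\varepsilon/(1+x)$, so $x\to_p\infty$. Parts (i) and (ii) now follow from (\ref{window}) and (\ref{T1b}). \qed

\subsection{Proof of Theorem \ref{T3}}

By (\ref{ratio}) it is enough to consider $R^*$. Put $M=4D/\ln(D/L)$. Then $M\to\infty$, $M=o(D)$, and $R_1=2k_*\sigma^2L/M\to0$.

For the lower bound we may assume $R^*\le R_1$. By (\ref{lowR}), $\omega^2\le CR_1$. There are at least $D$ pre-break dates, so their nominal share is at least $\lambda^{2D}/2$. By Proposition \ref{prop}(ii), $\omega\ge\lambda^{2D}/2$ as well. Thus $\lambda^{4D}\le CR_1$, which gives $\ln(1/\lambda)\ge(1-o(1))/M$ and
\[
m_0\le\frac{1+\lambda^2}{1-\lambda^2}\le1+\frac1{\ln(1/\lambda)}\le(1+o(1))M .
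\]
Also $1-\omega\le D/p$ since $\pi_t\le1/p$, and so $p\le(1+o(1))D$. By (\ref{lowR}) and (\ref{window}),
\[
R^*\ge(1-o(1))\,\sigma^2\,\frac{2k_*L+p/L}{M+p}.
\]
The fraction is monotone in $p$. At the two ends of the range of $p$, the bound is $(1-o(1))R_1$ and $(1-o(1))R_2$. This proves the lower bound.

To attain $R_1$, take $\lambda^{4D}=L/D$ and $p=1$. Then $m\sim m_0\sim M$. As $\mu w_T\to0$, each $\pi_t$ is at most twice the nominal share of date $t$. Hence $\omega\le2\lambda^{2D}=2\sqrt{L/D}=o(\psi)$, and (\ref{eqR}) gives $R^*\sim R_1$.

If $R_2<R_1$, then $D\le L^3$ for large $N$. Fix $\lambda\in(0,1)$ and take $\mu=\lambda^{-2x}$ with $x=D-\sqrt D$. By (\ref{step}) below, $p\sim m\sim D$, and so $c^2\sim2L$. Also $\omega=O(\lambda^{2\sqrt D})=o(\psi)$. Now (\ref{eqR}) gives $R^*\sim R_2$. \qed

\subsection{Proof of the proposition and the corollary}

\begin{proof}[Proof of Proposition \ref{prop}]
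(i) Each $\ell_t$ is the squared norm of an affine function of $b$. So $\tilde w_t\ell_t(b)=\ell_t(b)/(w_t^{-1}+\mu)$ is jointly convex in $(b,\mu)$, and the minimum in (\ref{bstar}) is convex in $\mu$. Its minimizer is unique and continuous in $(\mu,\varphi)$, and its derivative in $\mu$ is $-\frac12\sum_t\tilde w_t^2\ell_t(b^*)$. The sum in (\ref{fix}) is therefore non-increasing in $\mu$. It follows that the right side of (\ref{fix}) falls strictly and continuously from $\infty$ to $0$ as $p$ goes from $0$ to $\min(T,N)$. This gives existence, uniqueness and continuity. For fixed $\mu$, the right side is a bounded continuous function of $\varphi$ that stays away from zero. So some $\varphi$ solves (\ref{fix}).

(ii) Let $\nu$ be any positive, non-decreasing, log-concave probability vector, and $F_t=\sum_{s\le t}\nu_s$. Each ratio $\nu_{t-j}/\nu_t$ is non-decreasing in $t$, and hence so is $F_t/\nu_t$. Thus $\nu_t\ge\nu_TF_t$, and $\sum_t\nu_t^2\ge\nu_T\sum_t\nu_tF_t\ge\nu_T/2$. The vector $\pi$ is of this type, because $\ln\tilde w_t$ is an increasing concave function of $\ln w_t$. This gives $\pi_t\le2/m$. Clearly $\pi_t<1/p$, and so $m>p$.

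From now on let $\nu_t=w_t/\sum_sw_s$. We use the following fact. If a sequence sums to zero and changes sign at most once, from negative to positive, then its inner product with any non-decreasing sequence is non-negative. The ratio $\nu_t/\pi_t$ is non-decreasing, so the fact applies to $\nu_t-\pi_t$. Taking inner products with $\nu_t+\pi_t$ and with $\mathbf 1(t>t_0)$ gives $m\ge m_0$ and the last claim of (ii).

It remains to prove $m\le m_0+p$. Let $Y$ take the value $Y_t=\mu w_t$ with probability $\nu_t$, and let $S=\mu\sum_tw_t$. Then
\[
\E Y=\frac S{m_0},\qquad A_1=\E\frac1{1+Y}=\frac pS,\qquad A_2=\E\frac1{(1+Y)^2}=\frac{p-p^2/m}{S}.
\]
So $1/A_2-1/A_1=S/(m-p)$, and we must show that this is at least $\E Y$. By Jensen's inequality $1/A_1\le1+\E Y$. It is therefore enough to show $A_2\le1/(1+2\E Y)$.

Let $U$ be uniform on $[0,2\E Y]$ and $\phi(x)=(1+x)^{-2}$, so that $\E\phi(U)=1/(1+2\E Y)$. The mean of $U$ between its quantiles $F_{t-1}$ and $F_t$ is $U_t=(F_{t-1}+F_t)\E Y$. The ratio $U_t/Y_t$ is non-decreasing, and $\sum_t\nu_t(U_t-Y_t)=0$. By convexity of $\phi$ and the fact above,
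\[
\E\phi(U)-A_2\ge\sum_t\nu_t\{\phi(U_t)-\phi(Y_t)\}\ge\sum_t\phi'(Y_t)\,\nu_t(U_t-Y_t)\ge0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Write $\mu=\lambda^{-2x}$, so that $p\pi_t=1/(1+\lambda^{2(x-T+t)})$. For fixed $\lambda$ and $0\le x\le T$, summing two geometric series gives
\begin{equation}\label{step}
\sum_t\big|p\pi_t-\mathbf 1(T-t<x)\big|=O(1).
\end{equation}
Hence $p=x+O(1)$, and $m=x+O(1)$ by (\ref{window}). Multiplied by $\mu$, equation (\ref{fix}) reads
\[
\lambda^{2(H-x)}=c\,p\,\Big(\sum_t\pi_t^2\ell_t(b^*)\Big)^{1/2}.
\]
For $x\in[H,3H/2]$ the right side is $\ominus(c\sqrt H)$, which eventually lies strictly between $1$ and $H$. The left side equals $1$ at $x=H$, and equals $H$ at $x=H+\ln H/\{2\ln(1/\lambda)\}$. So the solution is $x=H+O(\ln H)$, and $\varphi\in\Lambda$. The $\ell_1$ distance between $\pi$ and equal weights on the last $H$ dates tends to zero. Also $\psi\to0$ and $\varrho\to0$. Thus $b^*$ is within $o(1)$ of the stated vector, and Theorem \ref{T1} completes the proof.
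\end{proof}

\section{Main lemmas}\label{S2}

\begin{lemma}\label{compare}
Let $\hat\theta_t=a_t(y_t-x_t'\hat b-z_t'\hat\gamma)$ and $\hat v=Z'\hat\theta/\psi$. Below, $\mathcal S$ is a non-random set, and $h$ is a continuous function on it that depends on the data only through $(X,y)$.
\begin{enumerate}
\item[(i)] If $\mathcal S$ is a set of triples $(\varphi,b,\gamma)$, then
\[
\Pr(\cC<h\text{ somewhere on }\mathcal S)\le2\Pr(\cA\le h\text{ somewhere on }\mathcal S).
\]
\item[(ii)] If $\mathcal S$ is a set of pairs $(\varphi,v)$, then
\[
\Pr\big((\varphi,\hat v)\in\mathcal S\text{ and }\hat{\cC}>h(\varphi,\hat v)\text{ for some }\varphi\big)\le2\Pr(\cB\ge h\text{ somewhere on }\mathcal S).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $(X,y)$, and note that the signs of $Z$, $g$ and $\xi$ may be reversed freely.

(i) By continuity, if $\cC<h$ somewhere on $\mathcal S$, then this happens on a fixed countable dense subset. Apply Lemma \ref{gordon}, with $i$ running over that subset and $j$ over a countable dense set of values of $\theta$.

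(ii) By the optimality conditions, $\hat v$ is a subgradient of $\|\cdot\|_1$ at $\hat\gamma$, and $X'\hat\theta/\psi$ is one at $\hat b$. Hence $\hat{\cC}=Q(\hat\theta,y)$. For every $\gamma$,
\[
Q(\hat\theta,r-Z\gamma)+\psi\hat v'\gamma+\psi\|b^*\|_1=\hat{\cC}-\hat\theta'Xb^*+\psi\|b^*\|_1\ge\hat{\cC}.
\]
The event on the left of (ii) thus implies that, for some $(\varphi,v)\in\mathcal S$ and some $\theta$,
\[
\min_{\|\gamma\|\le1}\big\{Q(\theta,r-Z\gamma)+\psi v'\gamma\big\}+\psi\|b^*\|_1>h(\varphi,v).
\]
Both sides are continuous in $(\varphi,v,\theta)$, so we may again pass to a countable dense subset. Apply Lemma \ref{gordon} to $Z'$, with $i=(\varphi,v,\theta)$ and $j$ running over a countable dense subset of the unit ball. The resulting event implies $\cB\ge h$ somewhere, since $\sup_\theta\inf_\gamma\le\inf_\gamma\sup_\theta$.
\end{proof}

\begin{lemma}\label{lower}
On $\Lambda_1$ the following hold uniformly in $(b,\gamma)$.
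\begin{enumerate}
\item[(i)] $\cA(b,\gamma)\ge\cV+C_0^{-1}\min\{\dist(b,\|\gamma\|),\varrho\}^2-o_p(\varrho^2)$.
\item[(ii)] Fix $\varepsilon\in(0,1/2)$. If $p\ge\varepsilon L^2$, $\|\gamma\|\ge s^*/2$, and $\gamma$ has at most $(1-2\varepsilon)p$ non-zero elements, then $\cA(b,\gamma)\ge\cV+\varepsilon^3s^{*2}/8-o_p(\varrho^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\zeta_\gamma$ be the restriction of $\zeta$ to the support of $\gamma$. If $\|\theta\|\le\tau$, then
\[
\psi\|\gamma\|_1-\|\theta\|\,\xi'\gamma\ge\|\theta\|\,(c\|\gamma\|_1-\xi'\gamma)\ge-\tau\|\gamma\|\,\|\zeta_\gamma\| .
\]
Therefore
\begin{equation}\label{AG}
\cA(b,\gamma)\ge\cV+\Gamma(b,\|\gamma\|)+\tau\|\gamma\|\,(\|\zeta\|-\|\zeta_\gamma\|),
\end{equation}
where
\[
\Gamma(b,s)=\max_{\|\theta\|\le\tau}Q(\theta,y-Xb+sg)+\psi\|b\|_1-\tau\|\zeta\|s-\cV
\]
is convex on $\mathbb R^{k+1}$. We work on the event of Lemma \ref{lln}. By (\ref{Q}), (\ref{fsmall}) and Lemma \ref{exceed}(iii),
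\begin{equation}\label{centre}
\Gamma(b^*,s^*)\le\tfrac12\|r+s^*g\|_\pi^2-\tfrac12\|r\|_\pi^2+\tfrac12s^{*2}-\tau\|\zeta\|s^*=o_p(\varrho^2).
\end{equation}

We next bound $\Gamma$ from below on the ball $\dist(b,s)\le\kappa\varrho$, where $\kappa\in(0,1/2)$ is a small constant. The constants $C$ below do not depend on $\kappa$. Put $d=b-b^*$ and $e=r-Xd+sg$. We use the test vector
\[
\theta=\Pi\tilde e,\qquad \tilde e=r-\kappa Xd+sg+\eta u,\qquad |\eta|\le1 .
\]
Since $\E\tilde e_t^2=\ell_t(b^*+\kappa d)+s^2+(2\eta+\eta^2)\sigma_t^2$, Lemma \ref{lln} gives
\[
m\|\theta\|^2-m\tau^2=(2\eta+\eta^2)\,m\sum_t\pi_t^2\sigma_t^2+O(\kappa\|d\|+s^2+f).
\]
Here $m\sum_t\pi_t^2\sigma_t^2\ge1/B$. For small $\kappa$ and large $N$, the intermediate value theorem therefore gives an $\eta$ with $\|\theta\|=\tau$ and $|\eta|\le C(\kappa\|d\|+s^2+f)$. For this choice, (\ref{Q}) becomes
\[
Q(\theta,e)=\tfrac12\|e\|_\pi^2-\tfrac12\|(1-\kappa)Xd+\eta u\|_\pi^2+\tfrac12p\tau^2 .
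\]
Let $\bar\Sigma=\sum_t\pi_t\Sigma_t$. By Lemma \ref{lln},
\[
\|(1-\kappa)Xd+\eta u\|_\pi^2\le(1-\kappa)\,d'\bar\Sigma d+C\eta^2+Cf\|d\| .
\]
By Lemma \ref{lln} and the optimality of $b^*$ in its strongly convex problem,
\[
\tfrac12\|e\|_\pi^2+\psi\|b\|_1\ge\tfrac12\|r\|_\pi^2+\psi\|b^*\|_1+\tfrac12d'\bar\Sigma d+\tfrac12s^2-Cf(\|d\|+|s|).
\]
On the ball $\|d\|+|s|=O(\varrho)$. Using (\ref{fsmall}) and Lemma \ref{exceed}(iii), the last three displays give
\[
\Gamma(b,s)\ge\Big(\frac{\kappa}{2B}-C\kappa^2\Big)\|d\|^2+\tfrac12(s-s^*)^2-Cs^4-o_p(\varrho^2).
\]
Now $s^4\le8s^{*4}+8\kappa^2\varrho^2(s-s^*)^2$, where $s^{*4}=o(\varrho^2)$ and $\varrho\le2$. For $\kappa$ small enough, it follows that
\[
\Gamma(b,s)\ge\frac{\kappa}{4B}\dist(b,s)^2-o_p(\varrho^2)\quad\text{on the ball.}
\]
With probability tending to one, the values of $\Gamma$ on the boundary of the ball then exceed its value (\ref{centre}) at the centre. By convexity, the bound on the boundary also holds outside the ball. With (\ref{AG}), this proves (i).

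For (ii), Lemma \ref{exceed}(ii) shows that, with probability tending to one, at least $(1-\varepsilon)p$ indices have $|\zeta_i|>\varepsilon/c$. At least $\varepsilon p$ of them lie outside the support of $\gamma$. Hence
\[
\|\zeta\|-\|\zeta_\gamma\|\ge\frac{\varepsilon^3p}{2c^2\|\zeta\|}=(1+o_p(1))\,\frac{\varepsilon^3s^*}{4\tau}.
\]
Insert this in (\ref{AG}), and use $\Gamma\ge-o_p(\varrho^2)$.
\end{proof}

\begin{lemma}\label{upper}
On $\Lambda_1$ the following hold uniformly in $v\in[-1,1]^N$.
\begin{enumerate}
\item[(i)] $\cB(v)\le\cV+o_p(\varrho^2)$.
\item[(ii)] Fix $\varepsilon\in(0,1)$. If at least $p+3\varepsilon q$ elements of $v$ have modulus one, then $\cB(v)\le\cV-\varepsilon^3\varrho^2/3200+o_p(\varrho^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work on the event of Lemma \ref{lln}. We first show that, uniformly over vectors $\Delta$ that are orthogonal to $\xi$ and $\zeta$ and satisfy $\|\Delta\|\le\varrho/4$,
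\begin{equation}\label{BD}
\cB(v)\le\cV+\tfrac12\|\Delta\|^2+\psi v'\Delta+o_p(\varrho^2).
\end{equation}
For the $\gamma$ chosen below, write $s=\|\gamma\|$ and $e=r+sg$. For $s\le1$, Lemma \ref{lln} gives
\begin{equation}\label{es}
\|e\|_\pi^2=\|r\|_\pi^2+s^2+O(fs),\qquad m\|\Pi e\|^2=m\tau^2+s^2+O(f).
\end{equation}

Suppose $p<\sqrt L$, and take $\gamma=\Delta$. Then $\xi'\gamma=0$ and $a_t\le\pi_t/(1-2p/m)$. So $\max_\theta Q(\theta,e)\le\frac12\|e\|_\pi^2+O(p/m)$. The quantities $p/m$, $p\tau^2$ and $s^{*2}$ are all $O(f^2)$, and (\ref{BD}) follows from (\ref{es}) and (\ref{fsmall}).

Suppose $p\ge\sqrt L$. Take $\gamma=\tilde\tau\zeta+\Delta$, so that $s^2=\tilde\tau^2\|\zeta\|^2+\|\Delta\|^2$, where $\tilde\tau$ solves
\[
\tilde\tau\,\xi'\zeta=p\,\|\Pi e\| .
\]
By Lemma \ref{exceed}(ii), $\xi'\zeta/p\to_p1$ and $\tau\|\zeta\|\to_p0$. By (\ref{es}), the left side is then the smaller at $\tilde\tau=0$ and the larger at $\tilde\tau=C\tau$. So a solution exists with $s\le1$, and it satisfies $\tilde\tau/\tau=1+O(\|\Delta\|^2)+o_p(1)$. Since $1/\pi_t\ge p$, (\ref{Q}) gives, for every $\theta$,
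\begin{align*}
Q(\theta,e)-\|\theta\|\,\xi'\gamma
&\le\tfrac12\|e\|_\pi^2+p\,\theta'\Pi e-\tfrac12p\|\Pi e\|^2-p\|\theta\|\,\|\Pi e\|\\
&\le\tfrac12\|e\|_\pi^2-\tfrac12p\|\Pi e\|^2 .
\end{align*}
Also $c\,v'\zeta\le c\|\zeta\|_1=\xi'\zeta-\|\zeta\|^2$, so that
\[
\psi v'\gamma\le p\tau\|\Pi e\|-\tau\tilde\tau\|\zeta\|^2+\psi v'\Delta .
\]
Add the two bounds, and use $\tau x-x^2/2\le\tau^2/2$ and (\ref{es}). This gives
\[
\cB(v)\le\cV+\tfrac12\|\Delta\|^2+\psi v'\Delta+\tfrac12\big(s^{*2}-\tau^2\|\zeta\|^2\big)+\tfrac12(\tilde\tau-\tau)^2\|\zeta\|^2+O(fs).
\]
The last three terms are $o_p(\varrho^2)$, by Lemma \ref{exceed}(ii), $s^*\to0$ and (\ref{fsmall}). This proves (\ref{BD}), and $\Delta=0$ gives (i).

For (ii), define $c>c_1>c_2$ by $2N\{1-\Phi(c_j)\}=p+j\varepsilon q$, and let $J=\lceil\varepsilon q/2\rceil$. By Lemma \ref{exceed}(i), the numbers of $|\xi_i|$ above $c$, $c_1$ and $c_2$ are within $o_p(q)$ of their means. With probability tending to one we can therefore choose two sets of $J$ indices each:
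\[
I_1\subset\{i:c_1<|\xi_i|\le c\},\qquad I_2\subset\{i:|\xi_i|\le c_2,\ |v_i|=1\}.
\]
Let $\Delta^0$ equal $\rho\sgn(\xi_i)$ on $I_1$, $-v_i$ on $I_2$, and zero elsewhere, where $\rho=\sum_{I_2}v_i\xi_i/\sum_{I_1}|\xi_i|$. Then $\Delta^0$ is orthogonal to $\xi$ and $\zeta$, and $|\rho|\le c_2/c_1$. Hence
\[
\|\Delta^0\|^2\le2J,\qquad v'\Delta^0\le-J(1-c_2/c_1).
\]
The normal hazard rate is at most $2c_1$ on $[c_2,c_1]$, so
\[
2c_1(c_1-c_2)\ge\ln\frac{p+2\varepsilon q}{p+\varepsilon q}\ge\ln\Big(1+\frac\varepsilon2\Big)\ge\frac{2\varepsilon}5 .
\]
Thus $-v'\Delta^0/\|\Delta^0\|\ge\varepsilon^{3/2}\sqrt q/(10c_1^2)$. Since $c_1^2\le\min(2L,c^2)$,
\[
\psi\sqrt q/c_1^2\ge\max\big(\psi/2,\ s^*/\sqrt2\big)\ge\varrho/4 .
\]
Let $\Delta$ be the positive multiple of $\Delta^0$ with norm $\varepsilon^{3/2}\varrho/40$. Then $\psi v'\Delta\le-\|\Delta\|^2$, and (\ref{BD}) gives (ii).
\end{proof}

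\begin{lemma}\label{short}
$\sup_{\varphi\in\Lambda_2}\big(\|\hat b\|_1+\|\hat\gamma\|_1\big)\to_p0$.
\end{lemma}

\begin{proof}
Let $J=\min(T,\lceil2L^{3/4}\rceil)$, and let $Z_J$ and $y_J$ contain the last $J$ rows of $Z$ and $y$. We first verify a simple case of a bound of Gluskin (1989). For a fixed unit vector $\theta$ and large $N$,
\[
\Pr\big(\|Z_J'\theta\|_\infty<\sqrt L\big)\le\exp\big[-2N\{1-\Phi(\sqrt L)\}\big]\le\exp(-N^{1/3}).
\]
With probability tending to one, $\|Z_J'\theta\|_\infty\ge\sqrt L$ on a $1/4$-net of the unit sphere with at most $9^J$ points, and every column of $Z_J$ has norm at most $2\sqrt L$. Then $\|Z_J'\theta\|_\infty\ge\sqrt L\,\|\theta\|/2$ for all $\theta$. By linear programming duality, the minimum $\ell_1$ norm solution $\gamma^0$ of $Z_J\gamma=y_J$ satisfies
\[
\|\gamma^0\|_1\le2\|y_J\|/\sqrt L=O_p(L^{-1/8}).
\]

For $t\le T-J$ we can write $z_t'\gamma^0=\|\gamma^0\|g_t$, where the $g_t$ are independent standard normal variables, independent of $(X,y)$. On $\Lambda_2$, these dates have $p\pi_t\le p/J\le1/2$, and so $a_t\le2\pi_t$. By Lemma \ref{lln},
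\[
\psi\big(\|\hat b\|_1+\|\hat\gamma\|_1\big)\le\cC(0,\gamma^0)\le C(1+f)+\psi\|\gamma^0\|_1 .
\]
Finally, $\psi\ge\sqrt{L/m}/C$ on $\Lambda_2$, so $(1+f)/\psi=O(L^{-1/8})$.
\end{proof}

\section{Supplementary lemmas}\label{S3}

\begin{lemma}\label{gordon}
Let $G$ be a matrix, and $g$ and $\xi$ conformable vectors, all with independent standard normal elements. For countable families of vectors $\alpha_i$, $\vartheta_j$ and constants $\kappa_{ij}$,
\[
\Pr\big(\exists i\ \forall j:\ \vartheta_j'G\alpha_i<\kappa_{ij}\big)\le2\Pr\big(\exists i\ \forall j:\ \|\alpha_i\|\,g'\vartheta_j+\|\vartheta_j\|\,\xi'\alpha_i<\kappa_{ij}\big).
\]
\end{lemma}

\begin{proof}
Gordon (1985) proves the following for finite centred Gaussian arrays $Y$ and $W$. If $\E Y_{ij}Y_{lk}\ge\E W_{ij}W_{lk}$ for all indices, with equality when $i=l$, then
\[
\Pr(\exists i\ \forall j:Y_{ij}<\kappa_{ij})\le\Pr(\exists i\ \forall j:W_{ij}<\kappa_{ij}).
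\]
Let $W$ be the array on the right side of the lemma. Let $Y_{ij}=\vartheta_j'G\alpha_i+g_0\|\vartheta_j\|\|\alpha_i\|$, where $g_0$ is an independent standard normal variable. The covariances differ by
\[
\big(\|\alpha_i\|\|\alpha_l\|-\alpha_i'\alpha_l\big)\big(\|\vartheta_j\|\|\vartheta_k\|-\vartheta_j'\vartheta_k\big),
\]
so the conditions hold. Restricting to $g_0\le0$ gives the factor $2$. Countable families follow by monotone limits, first in $j$ and then in $i$.
\end{proof}

\begin{lemma}\label{lln}
Let $\varsigma_t=(x_t',u_t,y_t,g_t)'$. With probability tending to one, for all $\varphi>0$ and for both $\nu_t=\pi_t$ and $\nu_t=m\pi_t^2$, every element of $\sum_t\nu_t(\varsigma_t\varsigma_t'-\E\varsigma_t\varsigma_t')$ is at most $Cf$ in absolute value.
\end{lemma}

\begin{proof}
Let $d_t$ be one element of $\varsigma_t\varsigma_t'-\E\varsigma_t\varsigma_t'$. It is a martingale difference with bounded fourth moments. Let $S_j$ be the sum of its last $j$ values. For $j\le J$, $S_j$ is a difference of two forward partial sums of the last $J$ values. So the inequalities of Doob and Burkholder give $\E\max_{j\le J}S_j^4\le CJ^2$. Summing over dyadic $J$, we get $\E\max_jS_j^4/j^2\le C\ln(2T)=O(L)$. Hence, with probability tending to one, $|S_j|\le L^{1/3}\sqrt j$ for all $j$.

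For a non-decreasing probability vector $\nu$, put $\iota_j=\nu_{T-j+1}-\nu_{T-j}\ge0$, with $\nu_0=0$. Then $\sum_j\iota_j=\nu_T$ and $\sum_jj\iota_j=1$. Summation by parts and the Cauchy--Schwarz inequality give
\[
\Big|\sum_t\nu_td_t\Big|=\Big|\sum_j\iota_jS_j\Big|\le L^{1/3}\sum_j\iota_j\sqrt j\le L^{1/3}\sqrt{\nu_T}.
\]
For both choices of $\nu$, Proposition \ref{prop}(ii) gives $\nu_T\le4/m$.
\end{proof}

\begin{lemma}\label{exceed}
Let $n(x)=\#\{i:|\xi_i|>x\}$ and $\bar n(x)=2N\{1-\Phi(x)\}$, so that $\bar n(c)=p$.
\begin{enumerate}
\item[(i)] $\sup_{x\ge0}n(x)/\bar n(x)=O_p(1)$, and $n(x)/\bar n(x)\to_p1$ uniformly on $\{x\ge0:\bar n(x)\ge L^{1/4}\}$.
\item[(ii)] Uniformly over $\sqrt L\le p\le N/L$, we have $c^2\|\zeta\|^2/(2p)\to_p1$, $\xi'\zeta/p\to_p1$, and $n(c+a/c)/p\to_pe^{-a}$ for each $a\ge0$.
\item[(iii)] $\tau\|\zeta\|=s^*+o_p(\varrho)$ uniformly on $\Lambda_1$.
\end{enumerate}
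\end{lemma}

\begin{proof}
The ratio $n(x)/\bar n(x)$ is a non-negative martingale in $x$, with mean one and variance at most $1/\bar n(x)$. Part (i) follows from Doob's inequalities.

Next, $\bar n(c+a/c)/p\le e^{-a}$ for $a\ge0$. As $c\to\infty$, the left side converges to $e^{-a}$ locally uniformly in $a$. We also have
\[
\|\zeta\|^2=\frac2{c^2}\int_0^\infty a\,n(c+a/c)\,da,\qquad
\xi'\zeta=\|\zeta\|^2+\int_0^\infty n(c+a/c)\,da .
\]
Apply the second part of (i) on a bounded range of $a$, and the first part to the remaining tail. This proves (ii), and (iii) for $p\ge\sqrt L$. For $p<\sqrt L$, the first part of (i) gives $\|\zeta\|^2=O_p(p/c^2)$. Both $\tau\|\zeta\|$ and $s^*$ are then $O_p(f)$, and (\ref{fsmall}) completes the proof.
\end{proof}

\end{document}
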